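# Acquisition of Mixed NIN-AND Tree Models with Random Parameters from Comparisons Alone

Claude

*Autonomous unpublished manuscript*

**Abstract—** The numbers in a Bayesian network often come from experts, who are known to distort probabilities. We ask whether a non-impeding noisy-AND (NIN-AND) tree model can be acquired from an expert who only says which of two sets of active causes is more likely to produce the effect. For the noisy-OR and its dual this is impossible. We prove that these are the only exceptions, in the following sense. Fix any other tree over $n$ binary causes, with $n$ large. Draw its parameters independently from unknown densities that are bounded above and below on a common support interval inside $(0,1)$. With high probability, $O(n\log^2 n)$ correctly answered comparisons then yield the exact tree and every entry of the probability table to within $\exp(-c\ln^2 n)$. For this accuracy, the order of the number of questions is optimal among yes/no questions of any kind. For some trees, the accuracy is optimal up to the constant $c$. Any coarser accuracy $\varepsilon$ is reached in time polynomial in $n/\varepsilon$. A variant with $O(n^2)$ comparisons tolerates arbitrary answers about probabilities closer than a threshold polynomial in $\varepsilon/n$.

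## 1 INTRODUCTION

In a Bayesian network (BN), the conditional probability table (CPT) of a binary effect with $n$ binary causes has $2^n$ entries. The noisy-OR [Pea88] generates them from $n$ single-causal probabilities (single-causals). NIN-AND tree models [XJ07] use the same $n$ numbers, together with a tree that describes how causes reinforce and undermine each other.

Xiang and Truong [XT14] showed that the tree is determined by its pairwise causal interactions (PCI), and acquired it from $O(n^2)$ numerical probabilities. They noted that an expert could report the interactions qualitatively instead. Either way, the single-causals must be supplied as numbers. These suffer from what [XT14] calls retention-articulation (RA) errors, which its experiments controlled by showing participants the observed frequencies. A real expert has no such display. Since human judgments of probability are systematically biased [KST82], repeating a question does not remove the error.

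We study acquisition in which the expert states no number. Every question is a *comparison*: is the effect more likely under this set of active causes or under that one? No increasing distortion of the probability scale changes the answer.

One might expect comparisons to reveal only relative strengths, and for the noisy-OR this is so. We show that one undermining pair together with one reinforcing pair changes the situation. Reinforcement is additive on the scale $-\ln(1-p)$, and undermining is additive on the scale $-\ln p$. Comparisons measure each scale up to a unit, and only one choice of units makes the two scales agree. Call a tree *mixed* if it contains both interactions. Our results are the following.

1. For every model, $O(n\log^2 n)$ comparisons identify the tree with high probability (Theorem 1).
2. For every large mixed tree whose single-causals are random and regular (Def. 3), $O(n\log(n/\varepsilon))$ further comparisons give the whole CPT to within $\varepsilon$, with high probability. This holds for all $\varepsilon\ge\exp(-c\ln^2 n)$ and takes time polynomial in $n/\varepsilon$ (Theorem 2).
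3. Both unmixed trees fail, any method needs $\Omega(n\log(n/\varepsilon))$ questions, and the range of $\varepsilon$ is optimal up to $c$. The conclusion is false for worst-case single-causals (Theorem 3).

Other work on NIN-AND trees extracts the tree directly from pairwise patterns [Xia19] or fits a model to a given numerical table [XL14]. In general BNs, qualitative statements have served as constraints on the unknown probabilities [DG95], [RG02]. Ranked nodes [FNC07] and ratio-scale elicitation [Sch88] ease the expert's task, but still ask for magnitudes. To our knowledge, no earlier result recovers the numerical CPT of a causal interaction model from order information alone.

The closest conceptual precedent is the theory of extensive and conjoint measurement [KLST71]. It derives scales from orderings, under axioms that guarantee a rich supply of objects to compare. Here each cause is binary and can be used once in a set, and the undermining interaction may occur in a single pair. The measuring instrument must therefore be built from the unknown causes themselves. We use two known techniques to do so: the second moment method for random subset sums [KKLO86], and the inference argument of Kane, Lovett and Moran [KLM17]. Both are proved below in the form needed.

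Section 2 gives the background. Section 3 acquires the tree. Section 4 measures causes relative to each other, and Section 5 finds the absolute scale. Section 6 treats imprecise answers. Section 7 proves the lower bounds.

## 2 NIN-AND TREE MODELS AND COMPARISONS

Let $e$ be a binary effect and $C$ the set of its $n$ binary causes. For nonempty $X\subseteq C$, let $f(X)$ be the probability of $e$ when exactly the causes in $X$ are active. With no active cause, the probability is zero. The single-causal of $x$ is $p_x=f(\{x\})\in(0,1)$.

**Definition 1.** A (minimal) *NIN-AND tree* $T$ is a directed tree with a single leaf, whose roots are the causes. Every other node is a *direct* or a *dual* gate with at least two inputs, and adjacent gates have different types. A cause $x$ outputs $p_x$. On inputs $s_i$, a direct gate outputs $\prod s_i$ and a dual gate outputs $1-\prod(1-s_i)$.

A node *feeds* a gate if a directed path leads from the node to the gate. The restriction $T|X$ is obtained by deleting the causes outside $X$ and the gates no longer fed, bypassing one-input gates, and merging adjacent gates of equal type. The model defines $f(X)$ as the output of the leaf of $T|X$.

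Two causes *reinforce* each other if the first gate that both feed is dual. Otherwise they *undermine* each other. Restriction preserves these relations. A set is *reinforcing* (*undermining*) if all its pairs are, and in either case it is *homogeneous*. A tree is mixed exactly when it has at least two gates. The two unmixed trees are the single dual gate, which is the noisy-OR, and the single direct gate.

The undermining pairs form a cograph with cotree $T$ [CLS81]. The following facts are elementary.

**Proposition 1.**

1. For $x\in X$, $f(X)$ is affine in $p_x$ with slope in $(0,1]$. If all single-causals lie in $[1/\kappa,1-1/\kappa]$, the slope is at least $\kappa^{-|X|}$.
2. Let $X,Y$ be disjoint and nonempty. If all pairs between them reinforce, then $1-f(X\cup Y)=(1-f(X))(1-f(Y))$. If all undermine, then $f(X\cup Y)=f(X)f(Y)$.
3. (Duality) Exchanging the gate types and replacing each $p_x$ by $1-p_x$ replaces $f$ by $1-f$.
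4. Any $N$ causes contain a homogeneous set of size at least $\sqrt N$, computable from $T$ in polynomial time.

*Proof:* (1) The slope is a product of factors $f(Y)$ or $1-f(Y)$, one for each side input along the path from $x$ in $T|X$. These sets $Y$ are disjoint. Moreover, $f(Y)\ge\prod_{y\in Y}p_y$ and $1-f(Y)\ge\prod_{y\in Y}(1-p_y)$.

(2) Consider the reinforcing case. The causes feeding a direct gate of $T|(X\cup Y)$ are connected by undermining pairs, so they lie wholly in $X$ or wholly in $Y$. Hence the leaf is dual and each of its inputs is fed from one side. The formula follows, and the other case is dual.

(3) This holds gate by gate.

(4) At a dual gate, the maximum sizes of reinforcing sets add over the inputs, while the maximum size of an undermining set is the largest over the inputs. At a direct gate the roles are exchanged. By induction on the restricted tree, the product of the two sizes is at least $N$. The same recursion finds the sets. □

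**Definition 2.** A *comparison* asks whether $f(X)\le f(Y)$, for distinct nonempty $X,Y\subseteq C$.

Answers are assumed correct until Section 6. A small example shows how they can carry absolute information.

**Example 1.** Let a dual gate combine two direct gates with two causes each. Let $s$ be the largest single-causal, so that $f(C)\le 2s^2-s^4$. Suppose the expert judges all four causes together to be more effective than any one alone. Then $2s^2-s^4>s$, which forces $s>(\sqrt5-1)/2\approx0.618$.

## 3 ACQUISITION OF THE TREE

In this section the single-causals are arbitrary. Every question asks whether activating one more cause raises or lowers the probability of the effect.

**Lemma 1.** Let $X\ne\emptyset$ and $v\notin X$. Let $g$ be the first gate on the path from $v$ that is fed by a member of $X$.

1. $f(X\cup\{v\})<f(X)$ if $g$ is direct, and $f(X\cup\{v\})>f(X)$ if $g$ is dual.
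2. If $X$ is reinforcing, then $g$ is direct iff $v$ undermines some member of $X$.

*Proof:* Activating $v$ strictly lowers the output of $g$ if $g$ is direct, and strictly raises it otherwise. Later gates are strictly increasing in each input. This gives (1).

For (2), let $x\in X$ feed $g$. If $g$ is direct, then $v$ undermines $x$. If $g$ is dual, each $y\in X$ either feeds $g$ or has the same first common gate with $v$ as with $x$. In both cases $y$ reinforces $v$. □

Thus one comparison tells whether $v$ undermines a member of a reinforcing set. If it does, halving finds such a member in $O(\log n)$ comparisons. A maximal reinforcing subset of any set can be built greedily, with one comparison per cause.

Algorithm 1 is written for a reinforcing pair $u,v$. For an undermining pair it runs in dual form.

**Algorithm 1.** *TreeByComparison*$(S)$

```
1  if |S| = 1, return its cause;
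2  draw distinct u, v in S uniformly and find their interaction;
3  M = the causes of S that undermine both u and v;
4  if M is empty, B = S; else B = {x in S \ M : f(M ∪ {x}) ≤ f(M)};
5  I = a maximal reinforcing subset of B, each member in its own class;
6  for each x in B \ I,
7    find a member of I that x undermines, and put x in its class;
8    while x undermines a member of I outside its class,
9      find one and merge the two classes;
10 recurse on each class and on (S \ B) ∪ {u};
11 in the last tree, replace u by a dual gate over the class trees;
12 return the result;
```

**Theorem 1.** For every NIN-AND tree model, *TreeByComparison*$(C)$ returns $T$ in polynomial time. With probability at least $1-1/n$, it uses $O(n\log^2 n)$ comparisons.

*Proof:* Work in $T|S$, and let $g$ be the first gate fed by both $u$ and $v$. A cause that feeds $g$ reinforces $u$ or $v$. Any other cause belongs to $M$ iff its path joins the path from $g$ at a direct gate.

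If $g$ is the leaf, then $M=\emptyset$. Otherwise the gate after $g$ is direct and is fed by a member of $M$. In that case take $x\in S\setminus M$. If $x$ feeds $g$, its path first meets $M$ at that direct gate. If not, it first meets $M$ at the dual gate where it joins the path from $g$. By Lemma 1, $B$ is exactly the set of causes feeding $g$.

Let $D$ be the set of causes of one input of $g$. The set $D$ meets $I$ by maximality. Classes are joined only along undermining pairs, so a class that meets $D$ stays inside $D$. If $|D|>1$, then $D$ belongs to a direct gate, and $I\cap D$ lies in one input of that gate. A cause from another input undermines all of $I\cap D$ and merges it into one class. Hence the final classes are the inputs of $g$, and line 11 gives $T|S$.

There are at most $|S|$ searches, so lines 2 to 9 use $O(|S|\log n)$ comparisons. The subproblems $S_i$ satisfy $\sum_i(|S_i|-1)\le|S|-2$. Therefore there are $O(n)$ calls, and each level of the recursion uses $O(n\log n)$ comparisons.

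It remains to bound the depth. The gates fed by more than $0.9|S|$ causes form a path. With probability at least $0.8$, both $u$ and $v$ feed the first of them, and then every class has size at most $0.9|S|$. Next, given $u$, the sets of causes feeding the gates on its path are nested. So $|B|<0.1|S|+1$ has probability at most $0.1|S|/(|S|-1)\le0.2$.

With probability at least $0.6$, therefore, all $|S_i|\le0.9|S|$. The sum of $(|S|-1)^2$ over the subproblems of a level thus shrinks in expectation by a factor of at most $0.94$ per level. By Markov's inequality, it is zero after $O(\log n)$ levels with probability at least $1-1/n$. □

## 4 RELATIVE MEASUREMENT OF CAUSES

### 4.1 Assumption and Notation

**Definition 3.** Random single-causals are *$\kappa$-regular* if they are independent and there is an interval $[\alpha,\beta]\subseteq[1/\kappa,1-1/\kappa]$ such that each has a density lying in $[1/\kappa,\kappa]$ on $[\alpha,\beta]$ and vanishing elsewhere.

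The tree is fixed first. The densities may depend on it and may differ between causes. The method knows $\kappa$, but neither the interval nor the densities. Constants in $O(\cdot)$ depend only on $\kappa$, and $n$ is large in terms of $\kappa$.

In a homogeneous set $H$, define the *weight* of $x$ as $w_x=-\ln(1-p_x)$ if $H$ is reinforcing, and $w_x=-\ln p_x$ if $H$ is undermining. Put $\lambda=\kappa^2$. The weights are supported on an interval $[a,b]\subseteq[1/\lambda,\lambda]$ of length at least $1/\lambda$, where their densities lie in $[1/\lambda,\lambda]$.

A *form* is a vector $h\in\{-1,0,1\}^H$, and its *value* is $w(h)=\sum_x h_xw_x$. We write $1_X$ for the indicator vector of $X$. For $X\subseteq H$, $f(X)$ is a strictly monotone function of $w(1_X)$. So at most one comparison gives the sign of any form. Two forms can be compared whenever their difference is a form. Almost surely, distinct forms have distinct values.

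For a target accuracy $\varepsilon\le1/2$, set

$$m=\lfloor n^{1/50}\rfloor,\qquad k=\Big\lceil \frac{K\ln(n/\varepsilon)}{\ln n}\Big\rceil,\qquad J=\lceil3\lambda\ln n\rceil,\qquad \delta=m^{-k/3}.$$

We use a small constant $c_0$, chosen in Lemma 2, and a large constant $K$, chosen last. With $c=c_0/(2K)$ and $\varepsilon\ge\exp(-c\ln^2n)$,

$$K\le k\le c_0\ln n,\qquad \delta\le(\varepsilon/n)^{K/200},\qquad n^k\le(n/\varepsilon)^{K+1}.\tag{1}$$

All errors below are at most $n^{O(1)}\delta$, with an exponent that does not depend on $K$. By (1), they can be made smaller than any fixed power of $\varepsilon/n$.

### 4.2 Registers

A register is a small set of causes whose combinations can represent any number in a range.

**Definition 4.** A *register* in $H$ consists of a *pool* of $m$ causes and a disjoint ordered *list* of $J$ causes. Let $Q_j$ be the first $j$ members of the list. With $B$ ranging over the $k$-subsets of the pool and $0\le j\le J$, define

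$$F^-=\{0\}\cup\{1_B-1_{Q_j}\},\qquad F^+=\{1_B+1_{Q_j}\}.$$

The *range* of $F^-$ is $[0,b]$, and that of $F^+$ is $[\frac15\ln n,\,3\ln n]$. The register is *rich* if, for each family, every closed interval of length $\delta$ in its range contains the value of one of its forms.

Any two members of $F^-$ differ by a form. By (1), both families have size polynomial in $n/\varepsilon$.

**Lemma 2.** A register chosen independently of the single-causals is rich with probability at least $1-\exp(-m^{1/5})$.

*Proof:* Put $\ell=(b-a)/3$, $\gamma=\delta/4$ and $W=[k(a+\ell),k(b-\ell)]$. Within the pool, choose $\lfloor\sqrt m\rfloor$ disjoint teams, each made of $k$ disjoint blocks of $s=\lceil m^{1/3}\rceil$ causes. Fix $y\in W$ and a team. Let $Z$ count the selections of one cause per block whose total weight is within $\gamma$ of $y$.

Each weight density is at least $2\ell/\lambda$ times the uniform density on $[y/k-\ell,y/k+\ell]$. A sum of $k$ such independent uniform variables is symmetric and unimodal on $[y-k\ell,y+k\ell]$. It therefore falls within $\gamma$ of $y$ with probability at least $\gamma/(k\ell)$. Hence

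$$\mathbb EZ\ge\mu\gamma s^k,\qquad\text{where }\mu=\frac{(2\ell/\lambda)^k}{k\ell}.$$

Given that one selection succeeds, any other succeeds with probability at most $2\lambda\gamma$, because it contains a further independent weight. So $\mathbb EZ^2\le(1+2\lambda\gamma s^k)\,\mathbb EZ$. Since $\gamma s^k\ge1/4$,

$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\mu}{4+2\lambda}\ge m^{-1/4}.$$

The last step holds when $c_0$ is small enough. We also take $c_0\le1/(5\lambda)$.

The teams are independent, so all fail with probability at most $\exp(-m^{1/4}/2)$. Take a union bound over a grid in $W$ of spacing $\gamma$, which has $\exp(O(\log^2n))$ points. With the stated probability, every interval of length $\delta$ in $W$ contains some $w(1_B)$.

For large $K$, the length $k\ell$ of $W$ is at least $b+1$. Consecutive translates $W+w(1_{Q_j})$ then overlap in length at least 1, so any interval of length $\delta$ in their union lies in one of them. The same holds for the translates $W-w(1_{Q_j})$. Since $kb\le\frac15\ln n$ and $w(1_{Q_J})\ge3\ln n$, the two unions contain the two ranges. □

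### 4.3 Writing and Reading

To *write* a number $\theta\in[0,b]$ into a register is to find the form in $F^-$ of largest value not exceeding $\theta$. If the register is rich, that value lies in $[\max(0,\theta-\delta),\theta]$. Writing is possible without knowing $\theta$ or any weight. The proof adapts the argument of [KLM17, Sections 3 and 4].

**Lemma 3.** Suppose one comparison decides whether $w(h)\le\theta$, for any $h\in F^-$. Then $\theta$ can be written with $O(m\log^4n)$ comparisons, in time polynomial in $n/\varepsilon$, with failure probability at most $n^{-3}$.

*Proof:* Let a set $Z$ of forms be sorted together with $\theta$. List its members on one side of $\theta$ as $h_1,h_2,\dots$, by increasing distance from $\theta$. Say that $Z$ *settles* a form $h\notin Z$ if, for one of the two sides, $h-h_1$ is a nonnegative combination of the vectors $g_i=h_{i+1}-h_i$.

A settled form lies beyond $h_1$, so it is not the one sought. Settling can be tested by linear programming, and it persists when $Z$ grows.

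Choose $q=O(m\log m)$ with $2^{q-1}>(2q+1)^{m+J}$. We claim that among any $2q$ forms, one is settled by the others. At least $q$ of them lie on one side. The $2^{q-1}$ subset sums of $g_1,\dots,g_{q-1}$ are integer vectors with entries in $[-q,q]$, so two coincide. Thus $\sum\eta_ig_i=0$, with $\eta_i\in\{-1,0,1\}$ not all zero. We may assume that the last nonzero coefficient is $\eta_j=-1$. Then

$$h_{j+1}-h_1=\sum_{i<j}(1+\eta_i)g_i,$$

which proves the claim. Consequently, in any set of $4q$ forms, at least half are settled by the rest.

Initially all forms are live. In each round, sample $4q-1$ distinct live forms uniformly, or all of them if fewer remain. Sort them with $\theta$, record the best form seen so far, and discard the sample and all forms it settles. By symmetry, a random unsampled live form is settled with probability at least $1/2$. So the expected number of live forms at least halves.

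After $\lceil\log_2(n^3|F^-|)\rceil=O(\log^2n)$ rounds, none is live, except with probability $n^{-3}$. Each round uses $O(q\log q)$ comparisons. □

Once the values in a register are known up to a common unit $U$, a number can be *read* far more cheaply.

**Lemma 4.** Let $F$ be a family of a rich register, with known numbers $\rho(h)$ satisfying $|U\rho(h)-w(h)|\le\sigma$, where $U>0$. Suppose one comparison decides whether $w(h)\le\theta$, and $[\theta-2\sigma-\delta,\theta-2\sigma]$ lies in the range of $F$. Then $O(\log(n/\varepsilon))$ comparisons find a form $h$ with $|U\rho(h)-\theta|\le3\sigma+\delta$.

*Proof:* Order $F$ by $\rho$, and add sentinels with values and estimates $\pm\infty$. Bisection finds consecutive entries $h,h'$ with $w(h)\le\theta<w(h')$. Then $U\rho(h)\le\theta+\sigma$ and $U\rho(h')>\theta-\sigma$.

By richness, some $h''$ has value in $[\theta-2\sigma-\delta,\theta-2\sigma]$. Since $U\rho(h'')\le\theta-\sigma$, it precedes $h'$. Hence $U\rho(h)\ge U\rho(h'')\ge\theta-3\sigma-\delta$. □

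### 4.4 Ratios of Weights

A cause cannot be activated twice, but its weight can be copied into a register. This allows doubling, and hence long division. Procedure 1 assumes $w_x\le w_u$ and uses three disjoint rich registers that avoid $x$ and $u$.

**Procedure 1.** *Ratio*$(x,u)$

```
1 r_0 = 1_x;  N = ceil(log2(1/δ));
2 for j = 1 to N,
3   write w(r_{j-1}) into a register not holding r_{j-1}, giving s;
4   if w(r_{j-1} + s) ≥ w_u, d_j = 1; else d_j = 0;
5   write w(r_{j-1} + s - d_j 1_u) into a register holding
      neither r_{j-1} nor s, giving r_j;
6 return the sum of d_j 2^(-j);
```

The forms combined in lines 3 to 5 have disjoint supports, so every test is a legal comparison.

**Lemma 5.** Let a homogeneous set $H$ contain five given disjoint rich registers, and let $U$ be its largest weight. If no write fails, $O(m^2\log^6n+|H|\log(n/\varepsilon))$ comparisons give numbers $\rho_x$ with $|U\rho_x-w_x|=O(\delta\log n)$ for all $x\in H$.

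*Proof:* Find the cause $u$ of weight $U$, and set $\rho_u=1$. For each $x\ne u$ in the first register, three of the five registers avoid $x$ and $u$. Use them to compute $\rho_x=\textit{Ratio}(x,u)$.

By induction, $w(r_j)\in[0,U]$ and

$$w(r_j)=2w(r_{j-1})-d_jU-\xi_j,\qquad 0\le\xi_j\le2\delta.$$

Dividing by $2^j$ and summing gives

$$w_x-U\rho_x=\sum_{j=1}^N\xi_j2^{-j}+2^{-N}w(r_N)\in[0,(2+\lambda)\delta].$$

This takes $O(m\log^2n)$ writes in total.

Every form of the first register now has an estimate with error $O((k+J)\delta)=O(\delta\log n)$. Read the weight of each remaining cause of $H$ from that register's family $F^-$, by Lemma 4. □

## 5 ACQUISITION OF THE PROBABILITIES

### 5.1 Fixing the Unit

Lemma 5 leaves the unit $U$ unknown. Put $\varphi(z)=1-\exp(-z)$, with $\varphi(\infty)=1$. We will find in every mixed tree four measurable weights with

$$0<z_1<z_2<z_3<z_4\le\infty,\qquad\varphi(z_1)\varphi(z_4)=\varphi(z_2)\varphi(z_3).\tag{2}$$

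Lemma 6 shows that any rescaling destroys this identity. Define

$$\Psi(z)=\ln\frac{\ln\varphi(z_2)-\ln\varphi(z_1)}{\ln\varphi(z_4)-\ln\varphi(z_3)}.$$

**Lemma 6.** If $z$ satisfies (2), then $|\Psi(tz)|\ge\frac12(z_3-z_2)|t-1|$ for all $t>0$.

*Proof:* By (2), $\Psi(z)=0$. Also,

$$\Psi(tz)=\ln\int_{z_1}^{z_2}\frac{dy}{\exp(ty)-1}-\ln\int_{z_3}^{z_4}\frac{dy}{\exp(ty)-1}.$$

The logarithmic derivative of the integrand with respect to $t$ is $-\psi(y)$, where

$$\psi(y)=\frac{y}{1-\exp(-ty)}=\frac y2+\frac y2\coth\frac{ty}2.$$

So $\frac{d}{dt}\Psi(tz)$ is a weighted average of $\psi$ over $[z_3,z_4]$ minus a weighted average over $[z_1,z_2]$. Since $y\coth(ty/2)$ increases with $y$, this difference is at least $\psi(z_3)-\psi(z_2)\ge(z_3-z_2)/2$. □

**Lemma 7.** Let $z$ satisfy (2), with $z_1\ge1/\lambda$, consecutive gaps at least $n^{-3}$, and finite entries at most $3\ln n$. Let $U\in[1/\lambda,\lambda]$. Suppose we know $\hat z$ with $|U\hat z_i-z_i|\le n^{O(1)}\delta$ for finite $z_i$, and $\hat z_4=\infty$ if $z_4=\infty$. Then $U$ can be computed to within $n^{O(1)}\delta$ in time polynomial in $n/\varepsilon$.

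*Proof:* Let $U'\in[1/\lambda,\lambda]$ and $t=U'/U\in[\lambda^{-2},\lambda^2]$. The numerator and denominator in the definition of $\Psi(tz)$ are both at least $tn^{-3}\exp(-t(3\ln n+1))=n^{-O(1)}$. The function $\ln\varphi$ is Lipschitz away from zero. Hence

$$|\Psi(U'\hat z)-\Psi(tz)|\le n^{O(1)}\delta.$$

Choose $U'$ to minimize $|\Psi(U'\hat z)|$, evaluated to precision $\delta$, over a grid of spacing $\delta$. At the grid point nearest to $U$, the vector $U'\hat z$ is within $n^{O(1)}\delta$ of $z$. By the same perturbation bound, the minimum is at most $n^{O(1)}\delta$. The chosen point therefore has $|\Psi(tz)|\le n^{O(1)}\delta$, and Lemma 6 gives $|t-1|\le n^{O(1)}\delta$. □

### 5.2 The Acquisition Method

Once $T$ is known, we make the following choices from $T$ alone. They are therefore independent of the single-causals.

- Choose a homogeneous set $R$ with $|R|\ge\sqrt n$. By duality, which preserves regularity, assume that $R$ is reinforcing.
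- Choose an undermining pair $x_0,y_0$. It exists because $T$ is mixed.
- Starting from $C$, remove homogeneous *groups* of $m^3$ causes until a *remainder* of fewer than $m^6$ causes is left. Prop. 1(4) permits this. Groups may overlap $R$.
- Choose five disjoint registers in $R$, and five in each group.
- For each $x\notin R$, choose a register $G_x\subseteq R$ whose members all interact with $x$ in the same way.
- Choose a register $G_0\subseteq R\setminus\{x_0,y_0\}$ whose members all interact in one way with $x_0$ and in one way with $y_0$.

The last two choices are possible because $(|R|-2)/4\ge m+J$.

**Algorithm 2.** *ModelByComparison*$(C,\kappa,\varepsilon)$

```
1 T = TreeByComparison(C); make the choices above;
2 sort R, and measure its weights up to a unit U (Lemma 5);
3 measure a quadruple satisfying (2), using x_0, y_0 and G_0;
4 compute U (Lemma 7);
5 measure against R each cause of the remainder, and the cause
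    of largest single-causal in each group;
6 in each group, measure all weights up to a unit (Lemma 5),
    and fix that unit from the cause measured in line 5;
7 return T and the estimated single-causals;
```

Lines 3 and 5 are specified in the proof below.

**Theorem 2.** For every $\kappa$ there are $c>0$ and $n_0$ with the following property. Let $T$ be any mixed tree over $n\ge n_0$ causes, let the single-causals be $\kappa$-regular, and let $\exp(-c\ln^2n)\le\varepsilon\le1/2$. With probability at least $1-n^{-1/10}$ over the single-causals and the algorithm's random choices:

1. Algorithm 2 returns $T$, and single-causals whose CPT is within $\varepsilon$ of the true CPT in every entry.
2. It uses $O(n\log^2n)$ comparisons in line 1 and $O(n\log(n/\varepsilon))$ afterwards.
3. It runs in time polynomial in $n/\varepsilon$.

*Proof:* Call $x$ *high* if $p_x\ge\alpha+n^{-1/4}$. We use four events.

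- **E1.** All $O(n)$ chosen registers are rich.
- **E2.** Any two single-causals differ by at least $n^{-3}$.
- **E3.** Every open subinterval of $[\alpha,\beta]$ of length $n^{-1/4}$ contains two single-causals of $R$.
- **E4.** The causes $x_0,y_0$ and those of the remainder are high, and every group contains a high cause.

By Lemma 2, E1 fails with probability $O(n\exp(-m^{1/5}))$. E2 fails with probability at most $\kappa/n$. For E3, cut $[\alpha,\beta]$ into cells of length $n^{-1/4}/4$. Each full cell misses $R$ with probability at most $\exp(-n^{1/4}/(4\kappa))$. E4 fails with probability at most

$$(m^6+2)\kappa n^{-1/4}+n(\kappa n^{-1/4})^{m^3}=O(n^{-0.13}).$$

There are fewer than $n$ writes, so all succeed except with probability $n^{-2}$. Including the event of Theorem 1, the total failure probability is $O(n^{-0.13})$. Assume from now on that nothing fails.

*Two measurements.* Extend weights to all nonempty sets by $w(X)=-\ln(1-f(X))$. Call a quantity *measured* if we know a number whose product with $U$ is within $n^{O(1)}\delta$ of it. After line 2, the forms of all registers inside $R$ are measured. Let $G\subseteq R$ be a chosen register.

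(A) Let $X$ be a single cause or the pair $\{x_0,y_0\}$, disjoint from $G$. Suppose all pairs between $X$ and $G$ reinforce. By Prop. 1(2),

$$w(1_B-1_{Q_j})\le w(X)\iff f(B)\le f(X\cup Q_j).$$

Since $w(X)\in[1/\lambda,b]$, Lemma 4 measures $w(X)$ from $F^-$.

(B) Let a high cause $x$ undermine all members of $G$. Binary search in $R$ finds the two largest single-causals of $R$ below $p_x$. Let $p_y$ be either of them. By E2 and E3, $n^{-3}\le p_x-p_y\le n^{-1/4}$. Define $V_y$ by

$$p_x\,\varphi(V_y)=p_y.\tag{3}$$

Then $V_y=\ln\frac{p_x}{p_x-p_y}$ lies in $[\frac14\ln n-\ln\kappa,\,3\ln n]$. For nonempty $Y\subseteq G$, Prop. 1(2) gives $f(Y\cup\{x\})=p_x\varphi(w(Y))$. Hence

$$w(Y)\le V_y\iff f(Y\cup\{x\})\le f(\{y\}),$$

and Lemma 4 measures $V_y$ from $F^+$.

*Lines 3 and 4.* Suppose first that $x_0$ and $y_0$ both reinforce $G_0$. Let $z_1=w(\{x_0,y_0\})$, let $z_2<z_3$ be their individual weights, and let $z_4=\infty$. The finite entries are measured by (A). Identity (2) says that $f(\{x_0,y_0\})=p_{x_0}p_{y_0}$, which holds. Both $z_1$ and $z_2-z_1$ are at least $\kappa^{-2}$, and $z_3-z_2\ge n^{-3}$ by E2.

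Otherwise one of the two, say $x_0$, undermines $G_0$. Apply (B) to $x_0$, obtaining $y,y'\in R$ with $p_y<p_{y'}<p_{x_0}$. Put $z=(w_y,w_{y'},V_y,V_{y'})$. By (3), both products in (2) equal $p_yp_{y'}/p_{x_0}$. The first gap is at least $n^{-3}$ by E2. The middle gap exceeds 1 for large $n$. The last gap is

$$\ln\frac{p_{x_0}-p_y}{p_{x_0}-p_{y'}}\ge p_{y'}-p_y\ge n^{-3}.$$

In both cases Lemma 7 gives $U$. Every measured quantity is $O(\log n)$, so each is now known absolutely to within $n^{O(1)}\delta$.

*Lines 5 and 6.* The single-causals of $R$ follow from their weights. By E4, every cause $x$ in line 5 is high. If $x\notin R$, use $G_x$. Either (A) gives $p_x=\varphi(w_x)$, or (B) gives $p_x=p_y/\varphi(V_y)$.

In a group, convert this $p_x$ to the weight $w_x$ of the group's own type. The group's unit is estimated by $w_x/\rho_x$, where $\rho_x\ge1/(2\lambda^2)$. This yields all weights of the group, and hence its single-causals. All the conversions are Lipschitz on the ranges involved.

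Every single-causal is thus known to within $n^{O(1)}\delta$. Choose $K$ so that this is at most $\varepsilon/n$. By Prop. 1(1), every CPT entry is then within $\varepsilon$.

*Cost.* The groups use

$$\frac n{m^3}\cdot O\big(m^2\log^6n+m^3\log(n/\varepsilon)\big)=O(n\log(n/\varepsilon))$$

comparisons. Line 2 obeys the same bound. Each of the $O(n)$ uses of (A) and (B) costs $O(\log(n/\varepsilon))$. The time is polynomial in $n$, $m^k$ and $1/\delta$, and hence in $n/\varepsilon$ by (1). □

## 6 RETENTION-ARTICULATION ERRORS

Call an expert *$\tau$-reliable* if the answer is correct whenever $|f(X)-f(Y)|>\tau$. All other answers may be chosen adversarially.

This also covers a biased expert who prefers to state numbers. Suppose the report for $X$ is $\omega(f(X)+\xi)$, where $|\xi|\le\tau/2$ and $\omega$ is an unknown strictly increasing function. Comparing reports is then $\tau$-reliable, however far $\omega$ is from the identity.

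Algorithm 1 is not suited to such an expert, since one cause may have an exponentially small influence in a large set. We therefore acquire the tree from pairs, as in [XT14].

**Proposition 2.** Under the assumptions of Theorem 2, there is a constant $A=A(\kappa)$ such that parts 1 and 3 hold for any $\tau$-reliable expert with $\tau\le(\varepsilon/n)^A$, provided the tree is acquired by $n(n-1)/2$ pairwise comparisons. Lines 2 to 6 still use $O(n\log(n/\varepsilon))$ comparisons, and every set presented has $O(\log n)$ causes.

*Proof:* The values $f(\{x,y\})$ and $f(\{x\})$ differ by at least $\kappa^{-2}$. So all pairwise interactions are reported correctly. They determine $T$ [XT14], which is computed in polynomial time as a cotree [CLS81].

Each set presented in lines 2 to 6 is a union of at most $3k+2$ individual causes and at most three segments of register lists. The lists depend only on $T$. Hence all such sets belong to a fixed collection of $n^{O(k)}$ sets, each of size $O(\log n)$.

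Take distinct $X,Y$ in the collection, say with $x\in X\setminus Y$. By Prop. 1(1), $f(X)-f(Y)$ is affine in $p_x$ with slope at least $n^{-O(1)}$. Conditioning on the other single-causals gives

$$\Pr\big(|f(X)-f(Y)|\le\tau\big)\le n^{O(1)}\tau.$$

By a union bound and (1), for large $A$ no pair in the collection is this close, except with probability $1/n$. Every answer is then correct, and the proof of Theorem 2 applies. □

## 7 LIMITS OF ACQUISITION BY COMPARISON

We now examine the restrictions in Theorem 2. A *chain* is a tree in which every gate has at most one gate among its inputs. By *uniform* single-causals we mean independent uniform variables on $[1/4,3/4]$. These are 4-regular.

**Theorem 3.**

1. *(Mixing.)* If $T$ has a single gate, then multiplying all weights by any $t>0$ changes no answer.
2. *(Number of questions.)* Suppose a method asks yes/no questions of any kind. Suppose that, for every mixed tree with uniform single-causals, it returns the tree and all single-causals to within $\varepsilon\le1/2$, using at most $Q$ questions, with probability at least $1/2$. Then $Q=\Omega(n\log(n/\varepsilon))$.
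3. *(Accuracy.)* There is a mixed tree with a cause $x$ such that, for uniform single-causals, any estimate of $p_x$ from the tree and all comparisons is within $\exp(-22\ln^2n)$ with probability $O(1/n)$.
4. *(Randomness.)* If $T$ is a chain and all single-causals equal $p$, then no answer depends on $p\in(0,1)$.

*Proof:* (1) Every comparison compares two sums of weights.

(2) Draw $T$ uniformly from the $n!/2$ chains with two-input gates and a direct leaf. Fix the method's random choices. At most $2^Q$ outputs are reachable within $Q$ questions. Each is correct for one tree, and for a set of single-causals of probability at most $(4\varepsilon)^n$. Hence $2^Q(4\varepsilon)^n\ge n!/4$, which gives the bound.

(3) Let the leaf be a direct gate with two inputs: the cause $x$, and a dual gate over all other causes. Condition on the other single-causals. A comparison depends on $p_x$ only if exactly one side contains $x$. It then compares $p_x$ with a threshold $f(Y')/f(Y)$, where $Y$ and $Y'$ avoid $x$, and $f(Y)$ is read as 1 if $Y$ is empty.

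A threshold matters only if $f(Y')\le3/4$. This forces $|Y'|\le4$, leaving at most $n^4$ choices of $Y'$.

If $|Y|\ge20\ln n$, then $1-f(Y)\le(3/4)^{|Y|}\le n^{-5}$. The threshold then lies in $[f(Y'),f(Y')+2n^{-5}]$. These at most $n^4$ intervals contain $p_x$ with probability at most $4/n$.

The smaller sets $Y$ give at most $n^{20\ln n+5}$ thresholds. For large $n$, the rest of $[1/4,3/4]$ therefore splits into at most $\exp(21\ln^2n)$ intervals, on each of which all answers are constant. Any estimate is within $\varepsilon$ of $p_x$ with probability at most $4/n+4\varepsilon\exp(21\ln^2n)$.

(4) Each $f(X)$ is obtained from $p$ by applying a sequence of the maps $s\mapsto ps$ and $s\mapsto p+(1-p)s$. The sequence depends only on $T$ and $X$. These are the maps behind Salem's singular function [Sal43]. They are increasing, and send $(0,1)$ onto $(0,p)$ and $(p,1)$ respectively.

To compare two values, cancel equal outermost maps for as long as possible. If both sequences become empty, the values are equal. Otherwise the two remaining values lie in different members of $(0,p)$, $\{p\}$ and $(p,1)$, as determined by the sequences alone. □

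The common interval in Def. 3 cannot simply be dropped either. In the tree of part 3, let $p_x$ range over $[1/4,1/3]$ and all other single-causals over $[1/2,3/4]$. Every set containing $x$ then ranks below every set without it, and no answer depends on $p_x$.

## 8 CONCLUSION

NIN-AND trees were introduced to express interactions that the noisy-OR cannot. We have shown that combining the two interactions also fixes the probability scale. For large mixed trees with regular random single-causals, comparisons determine both the structure and the numbers with high probability, and any increasing bias of the expert is irrelevant. At the finest accuracy attainable for all mixed trees, $\exp(-\Theta(\log^2n))$, the method uses the optimal $\Theta(n\log^2n)$ questions.

The results are asymptotic. The constants were chosen for simple proofs, and Theorem 2 gives no guarantee at the family sizes, commonly at most ten, considered in [XT14]. Example 1 shows that comparisons carry absolute information already for four causes, but how much they carry in small families remains to be measured.

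Three further questions remain open. For polynomial accuracy, a factor of $\log n$ separates our upper and lower bounds, and it comes entirely from acquiring the tree. We assumed binary variables and a CPT that is exactly a NIN-AND tree model, and both assumptions might be relaxed. Finally, a deterministic description of the parameter vectors that comparisons determine would replace Def. 3 by a condition on the model itself.
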